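# Finding an Eigenpair of a Symmetric Definite Matrix Pencil with O(log n log log(1/ε)) Shifted Solves and Sturm Counts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jiang's modified Rayleigh quotient iteration converges to an eigenpair of a symmetric definite pencil of order $n$ from every initial vector. However, it can be only linear for $n-3$ steps, and it is not always cubic. We propose a modification that also uses Sturm counts. In exact arithmetic it converges from every initial vector, is always eventually cubic, and reduces the residual by a factor $\varepsilon$ with $O(\log n\,\log\log(1/\varepsilon))$ shifted solves and counts, whatever the eigenvalue gaps. The eigenvalue found is not prescribed. For $(\log_2 n)^2\le\log_2(1/\varepsilon)\le 2^{\sqrt n}$ the worst-case number of these operations has the exact order

$$\log n\;\frac{\log\log(1/\varepsilon)}{\log\log\log(1/\varepsilon)},$$

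and no deterministic method that sees the pencil only through real shifted solves, counts and matrix-vector products has a smaller order.

## 1. INTRODUCTION

Let $A$ and $B$ be real symmetric matrices of order $n\ge2$, with $B$ positive definite. We seek one eigenpair of

$$Ax=\lambda Bx .$$

The matrix $H=B^{-1}A$ is self-adjoint for the inner product $\langle x,y\rangle=(Bx,y)$. Throughout, $\|\cdot\|$ is the norm of this inner product, $\|\cdot\|_2$ is the Euclidean norm, and $\log$ has base 2. The Rayleigh quotient and the residual of $x\ne0$ are

$$\rho(x)=\frac{\langle Hx,x\rangle}{\|x\|^2},\qquad b(x)=\frac{\|Hx-\rho(x)x\|}{\|x\|}.$$

Shifted inverse iteration runs as follows.

1. Take a unit vector $x_1$; $1\to k$.
2. Select a shift $\omega_k$ and solve $(A-\omega_kB)y=Bx_k$.
3. Put $x_{k+1}=y/\|y\|$; $k+1\to k$; return to step 2.

The choice $\omega_k=\rho(x_k)$ is Rayleigh quotient iteration, which converges for almost all initial vectors but not for all [12, Chapter 4]. Jiang [5] takes for $\omega_k$ the Ritz value on $\operatorname{span}\{x_k,Hx_k\}$ nearer to $\rho(x_k)$, and calls the method MRQI. He identifies it with the QL algorithm with Wilkinson's shift [19]. His basic theorem gives convergence of the residuals, the Rayleigh quotients and the vectors from every initial vector, with error estimates. He obtains a cubic rate when the limit is not midway between its two neighboring eigenvalues.

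That restriction is needed: Leite, Saldanha and Tomei [8] found strictly quadratic sequences. The mixed shift of Jiang and Zhang [6] is globally convergent and always cubic. These rates are asymptotic, and they do not say how long one waits for the fast phase. The best published bound we know that is independent of the eigenvalue gaps is that of Dekker and Traub [2] and Hoffmann and Parlett [4]: $O(\log(1/\varepsilon))$ steps reduce the residual by a factor $\varepsilon$. Bisection with Sturm counts has the same order. Safeguards for Rayleigh quotient iteration, by counts or by inverse iteration, were given by Scott [17] and Szyld [18].

Bounds in $\log\log(1/\varepsilon)$ are known for explicitly given polynomials [13], with a cost polynomial in the degree. Louis and Vempala [9] find the largest root of a real-rooted polynomial from $O(\log n\log(1/\varepsilon))$ values. The complexity of finding an unspecified eigenpair from matrix-vector products was studied by Kuczyński [7].

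Here we give a method, called SRQI because it uses Sturm counts, which retains global convergence and Jiang's error estimates and is always cubic. Its global bound is independent of the gaps, logarithmic in $n$, and doubly logarithmic in $1/\varepsilon$. We also prove a matching lower bound for deterministic methods, except for extremely small $\varepsilon$.

Section 2 contains the algorithm, the theorems, and an example showing that MRQI itself admits no such bound. The basic theorem is proved in Section 3 and the lower bound in Section 4.

## 2. SRQI AND THE BASIC THEOREM

Let $\nu(\omega)$ be the number of eigenvalues less than $\omega$, with multiplicity. By Sylvester's law, a symmetric factorization of $A-\omega B$ gives $\nu(\omega)$. An *operation* is one of the following:

- a product $Hv$;
- a solve $(A-\omega B)y=Bv$ with a real shift $\omega$, together with the count $\nu(\omega)$.

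Arithmetic is exact. Linear combinations, inner products and the eigenproblems of small projected matrices are not counted.

Put $\ell=\log n$. We say that $y\ne0$ *certifies* $[a,a']$ if

$$\langle (H-a)y,(H-a')y\rangle\le0 .$$

A Rayleigh step that makes too little progress is replaced by a call of Algorithm II.

**Algorithm I (SRQI).**

1. Take a unit vector $x_1$ and compute $Hx_1$; $1\to k$.
2. Put $\rho_k=\rho(x_k)$ and $b_k=b(x_k)$. If $b_k\le\varepsilon b_1$, stop.
3. Solve $(A-\rho_kB)y=Bx_k$. If $b(y)\le b_k^2/(2b_1)$, go to step 5.
4. Let $m$ be the first of $2,4,8,\dots$ with $\log(b_1/b_k)<2^{m/2}\ell$. Replace $y$ by the output of Algorithm II for $(x_k,m)$.
5. Put $x_{k+1}=\pm y/\|y\|$, with $\langle x_{k+1},x_k\rangle\ge0$; $k+1\to k$; go to step 2.

**Algorithm II.** The input is a unit vector $x$ and an integer $m\ge2$. Write $\rho=\rho(x)$ and $b=b(x)$.

1. Put $V=\operatorname{span}\{x\}$, $w=x$, $c=\rho$, $r=b$.
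2. Begin a *round*. With $G=(H-c)^{-1}$ and $j=\dim V$, compute $Gw,G^2w,G^3w$. Let $q_1,\dots,q_{j+3}$ be the Lanczos vectors of $G$ started from $(H-c)^jw$, and put $\beta=|\langle Gq_{j+2},q_{j+3}\rangle|$. Then adjoin $Gw,G^2w,G^3w$ to $V$; $G^3w\to w$.
3. If $\beta>1/(2b)$, call the round *separating*. Otherwise call it *contracting*, take a Ritz pair $(\theta,p)$ of $G$ on $\operatorname{span}\{q_1,\dots,q_{j+2}\}$ with $|\theta|$ largest, and set
$$Gp\to y,\qquad c+1/\theta\to c,\qquad r^2/(2b)\to r .$$
4. If there have been $m$ contracting rounds, return $y$. If there have been fewer than $m$ separating rounds, go to step 2.
5. Take Ritz values $\theta_0<\dots<\theta_m$ of $H$ on $V$ in $(\rho-4b,\rho+4b)$. Choose $i$ to minimize $\nu(\theta_i)-\nu(\theta_{i-1})$, and put $[a,a']=[\theta_{i-1},\theta_i]$. Take a nonzero combination $y$ of the two corresponding Ritz vectors with $Hy\in V$. With $h=a'-a$, mark the points
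$$a+\tfrac h2\left(\tfrac45\right)^s,\qquad a'-\tfrac h2\left(\tfrac45\right)^s,\qquad s=0,1,\dots,2^{m+2}.$$
6. If $(a,a')$ contains no marked point, return $y$. Otherwise let $c$ be a median of the marked points in it, and solve $(H-c)u=y$. If $(H-a')u$ certifies $[a,c]$, then $(H-a')u\to y$ and $c\to a'$. If not, then $(H-a)u\to y$ and $c\to a$. Repeat step 6.

If a shifted matrix is singular, or $V$ is invariant under $H$, or $y$ is an eigenvector, then an exact eigenpair is available and the whole computation stops with it.

For $0<\varepsilon\le\frac12$ define

$$E=\log\frac1\varepsilon,\qquad M=\log\Big(4+\frac E\ell\Big),\qquad \Phi(n,\varepsilon)=\min\Big\{E,\ M+\frac{\ell M}{\log M}\Big\}.$$

**Basic Theorem.** *Let $(A,B)$ and the unit vector $x_1$ be arbitrary. Parts 1–3 concern a run of Algorithm I with $\varepsilon=0$ that does not stop with an exact eigenpair.*

1. *For every $k$, $b_{k+1}\le b_k/2$. The numbers $\rho_k$ converge to an eigenvalue $\lambda$, and $|\lambda-\rho_k|\le5b_k$ for every $k$.*

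2. *The vectors $x_k$ converge to a unit eigenvector $z$ for $\lambda$. Let $\cos\varphi_k=\langle x_k,z\rangle$, let $\eta_k$ be the distance from $\rho_k$ to the eigenvalues other than $\lambda$, and let $\mu_1$ be the least eigenvalue of $B$. Then*
$$|\sin\varphi_k|\le\frac{b_k}{\eta_k},\qquad \|x_k-z\|_2\le\sqrt{\frac{2}{\mu_1(1+\cos\varphi_k)}}\;\frac{b_k}{\eta_k}.$$

3. *Let $\gamma$ be the distance from $\lambda$ to the eigenvalues other than $\lambda$. As soon as $b_k\le\min\{\gamma/10,\ \gamma^2/(4b_1)\}$, every step is a single Rayleigh step, and*
$$|\lambda-\rho_k|\le b_k^2/\eta_k,\qquad b_{k+1}\le 2b_k^3/\gamma^2 .$$

4. *For every $0<\varepsilon\le\frac12$, Algorithm I stops after at most $328\,\Phi(n,\varepsilon)$ operations, with a vector whose residual is at most $\varepsilon b_1$.*

For the lower bound we take $B=I$. A *method* is a deterministic rule which is told the order of $H$, chooses each operation from the earlier answers, and finally returns a number. The shifts and vectors it uses are unrestricted, but it has no other access to $H$. A method that meets a singular shift returns that shift. It is *$\varepsilon$-accurate* for a given order if, for every symmetric $H$ of that order with $\|H\|\le1$, its output is within $\varepsilon$ of some eigenvalue. For such $H$ we have $b_1\le1$, so SRQI is $\varepsilon$-accurate.

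**Theorem 1.** *Let $0<\varepsilon\le\frac12$ and $M\le\sqrt n$. A method that is $\varepsilon$-accurate for all orders up to $n$ uses at least $2^{-13}\Phi(n,\varepsilon)$ operations on some symmetric matrix of order at most $n$ and norm at most 1.*

**Remark 1.** We always have $\Phi\le2\ell\log(4+E)$. If $n\ge16$ and $\ell^2\le E\le2^{\sqrt n}$, then $\frac12\log E\le M\le\log E\le\sqrt n$. In that range both theorems apply, and $\Phi$ has the order $\ell\log E/\log\log E$ stated in the abstract. In Algorithm I and the basic theorem, $n$ may be any upper bound for the order.

**Remark 2.** A solve $(H-\omega)y=v$ also gives $Hy=v+\omega y$. Hence $Hx_1$ is the only product needed. The projected matrices have order below $6m$, and we shall see that $m\le4M$.

**Remark 3.** Step 2 of Algorithm II is a spectral transformation Lanczos process [3] with a changing shift, that is, a rational Krylov process [14]. The quadratic form in the definition of a certificate is the one behind the Temple and Lehmann bounds; see [1]. Accelerating toward a cluster until it splits, and passing to a part with few roots, are familiar ideas in polynomial root finding [11, 13, 15].

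**Remark 4.** The results count operations in exact arithmetic. The constants are not optimized, and we make no claim about rounding errors or running time.

**Example.** Let $Y$ be a normal variable with mean $0$ and variance $\frac12\ln3$. Let $X=\pm e^Y$, where the sign is independent of $Y$ and has mean $3^{-1/4}$. The $j$th moment of $X$ is $3^{\lfloor j^2/4\rfloor}$.

Take $B=I$, and let $A$ be the Jacobi matrix of order $n\ge4$ of this distribution. If necessary, alter its last diagonal entry to make it nonsingular. Then $(A^je_1,e_1)=3^{\lfloor j^2/4\rfloor}$ for $j\le2n-2$. The unit vectors $v_i=A^ie_1/\|A^ie_1\|$ therefore satisfy

$$(A^jv_i,v_i)=3^{ij}\,3^{\lfloor j^2/4\rfloor}\qquad(0\le j\le3,\ \ 0\le i\le n-3).$$

The projection of $A$ on $\operatorname{span}\{v_i,Av_i\}$ is thus

$$3^i\begin{bmatrix}1&\sqrt2\\ \sqrt2&2\end{bmatrix},$$

and its eigenvalue nearer to $\rho(v_i)=3^i$ is $0$. Started at $v_{n-3}$, MRQI uses the shift $0$ and produces $v_{n-4},\dots,v_0$. Each step divides the residual by exactly 3.

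For $\varepsilon=3^{3-n}$, MRQI thus needs $n-3$ solves, while SRQI needs $O((\log n)^2/\log\log n)$ operations.

## 3. THE PROOF OF THE BASIC THEOREM

A stop with an exact eigenpair only shortens the run, so we assume that none occurs. Associate with $x\ne0$ the *window*

$$W(x)=[\rho(x)-5b(x),\ \rho(x)+5b(x)],$$

and let $N(x)$ be the number of eigenvalues in it, with multiplicity. Some eigenvalue is within $b(x)$ of $\rho(x)$, so $1\le N(x)\le n$.

**Lemma 1.** *A vector $y\neq0$ certifies $[c-r,c+r]$ if and only if $\|(H-c)y\|\le r\|y\|$. In that case $b(y)\le r$ and $W(y)\subset[c-6r,c+6r]$.*

*Proof.* Use the identities

$$\langle(H-c+r)y,(H-c-r)y\rangle=\|(H-c)y\|^2-r^2\|y\|^2,$$

$$\|(H-c)y\|^2=\big(b(y)^2+(\rho(y)-c)^2\big)\|y\|^2 .\qquad\blacksquare$$

The next lemma shows that each round either gives a quadratic improvement or exhibits a new negative direction of the symmetric bilinear form

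$$Q(u,v)=\langle(H-\rho)u,(H-\rho)v\rangle-16b^2\langle u,v\rangle .$$

Here $\rho$ and $b$ belong to the input of Algorithm II.

**Lemma 2.** *Suppose that at the beginning of a round $V=\operatorname{span}\{w,Hw,\dots,H^{j-1}w\}$, $|c-\rho|\le2b$, and some $y_0\in V$ certifies $[c-r,c+r]$. Let $V'$ be the enlarged space. Then $V'$ is the Krylov space of $H$ of dimension $j+3$ generated by $G^3w$, and:*

1. *If the round is contracting, then $|1/\theta|\le r$, $y=Gp\in V'$, and*
$$\|(H-c-1/\theta)y\|\le\frac{r^2}{2b}\|y\|.$$
2. *If the round is separating, then $v=Gq_{j+3}\in V'$ satisfies $Q(v,v)<0$ and $Q(v,v_0)=0$ for all $v_0\in V$.*

*Proof.* The space $V'$ is spanned by the vectors $(H-c)^iw$, $-3\le i\le j-1$. It is not invariant, so these vectors are independent, which gives the first assertion. Put

$$U_i=\operatorname{span}\{q_1,\dots,q_i\}=\operatorname{span}\{(H-c)^jw,\dots,(H-c)^{j-i+1}w\}.$$

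Then $GU_i\subset U_{i+1}$ for $i\le j+2$, and

$$GU_j=V,\qquad GU_{j+3}=V'.$$

In particular $U_{j+3}=(H-c)V'$. The action of $H$ on $V'$ is known, so the Lanczos vectors cost no further operation.

1: The vector $u_0=(H-c)y_0$ lies in $U_j$. Also $Gu_0=y_0\in U_{j+1}$ and $\|Gu_0\|\ge\|u_0\|/r$. Hence the compression of $G$ to $U_{j+2}$ has norm at least $1/r$, that is, $|\theta|\ge1/r$.

Take $\|p\|=1$. The Lanczos relation gives $y=Gp=\theta p+\zeta q_{j+3}$ with $|\zeta|\le\beta$. Therefore $\|y\|\ge|\theta|$ and

$$(H-c-1/\theta)y=p-y/\theta=-(\zeta/\theta)\,q_{j+3}.$$

It follows that $\|(H-c-1/\theta)y\|/\|y\|\le\beta/\theta^2\le r^2/(2b)$.

2: We have $\|v\|\ge|\langle Gq_{j+3},q_{j+2}\rangle|=\beta$, so $\|(H-c)v\|=1<2b\|v\|$. Since $|c-\rho|\le2b$, this gives $\|(H-\rho)v\|<4b\|v\|$, that is, $Q(v,v)<0$.

Write $v_0\in V$ as $Gu$ with $u\in U_j$. Then

$$Q(v,v_0)=\Big\langle q_{j+3},\ \big[(I+(c-\rho)G)^2-16b^2G^2\big]u\Big\rangle .$$

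The second vector lies in $U_{j+2}$, so the inner product is zero. $\blacksquare$

**Lemma 3.** *Let $y$ certify $[a,a']$, let $a<c<a'$, and let $(H-c)u=y$. If $y$ is not an eigenvector, then $y_1=(H-a')u$ certifies $[a,c]$ or $y_2=(H-a)u$ certifies $[c,a']$.*

*Proof.* Since $u$ is not an eigenvector, $y_1$ and $y_2$ are nonzero. Multiply

$$(c-a)(H-a')+(a'-c)(H-a)=(a'-a)(H-c)$$

by $(H-a)(H-c)(H-a')$ and evaluate the quadratic forms at $u$. We obtain

$$\begin{aligned}(c-a)\langle(H-a)y_1,(H-c)y_1\rangle&+(a'-c)\langle(H-c)y_2,(H-a')y_2\rangle\\&=(a'-a)\langle(H-a)y,(H-a')y\rangle\le0 .\end{aligned}$$

So one of the two terms on the left is nonpositive. $\blacksquare$

**Theorem 2.** *Algorithm II is well defined and uses at most $8m+2$ operations. Its output satisfies $W(y)\subset W(x)$, $b(y)\le b/2$, and at least one of*

$$\text{(a)}\quad b(y)\le2^{1-2^m}b,\qquad\qquad\text{(b)}\quad N(y)\le N(x)/m .$$

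*Proof.* After $i$ contracting rounds, $r=2^{1-2^i}b$. By Lemma 2, the next contracting round moves $c$ by at most this amount. Since $\sum_{i\ge0}2^{1-2^i}<2$, induction shows that the hypotheses of Lemma 2 hold in every round.

Suppose the algorithm returns in step 4. Then $y$ certifies $[c-r,c+r]$, with $|c-\rho|\le2b$ and $r=2^{1-2^m}b\le b/8$. Lemma 1 gives (a) and $W(y)\subset W(x)$.

Suppose instead that step 5 is reached. Each of the $m$ separating rounds supplies a vector $v$ by Lemma 2. These vectors and $x$ are pairwise $Q$-orthogonal, and $Q$ is negative on each of them, since also $Q(x,x)=-15b^2$. So they span an $(m+1)$-dimensional subspace of $V$ on which $Q$ is negative definite.

Let $T$ be the compression of $H$ to $V$. For nonzero $v$ in that subspace,

$$\|(T-\rho)v\|\le\|(H-\rho)v\|<4b\|v\| .$$

By the minimax principle, $T$ has at least $m+1$ eigenvalues in $(\rho-4b,\rho+4b)$. They are distinct, because $V$ is a Krylov space and $T$ is unreduced tridiagonal in its Lanczos basis. Thus $\theta_0,\dots,\theta_m$ exist. The $m$ intervals between them lie in $W(x)$, so the chosen one contains at most $N(x)/m$ eigenvalues.

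The map $H-T$ has rank one on $V$. Hence some nonzero combination $y$ of the two Ritz vectors satisfies $Hy=Ty$. The vectors $(H-\theta_{i-1})y$ and $(H-\theta_i)y$ are then multiples of different Ritz vectors, and so they are orthogonal. Therefore $y$ certifies $[\theta_{i-1},\theta_i]$.

By Lemma 3, $y$ certifies the current interval throughout step 6. There are $2^{m+3}+1$ marked points, so this step takes at most $m+4$ solves. Write the final interval as $[c-r,c+r]$, and recall that $h<8b$. There are two cases.

*The final interval has $\theta_{i-1}$ or $\theta_i$ as an endpoint.* Since $(4/5)^4<1/2$,

$$r=\tfrac h4\left(\tfrac45\right)^{2^{m+2}}\le2^{1-2^m}b\le b/8 .$$

As $|c-\rho|<4b$, Lemma 1 gives (a) and $W(y)\subset W(x)$.

*The final interval joins two consecutive marked points.* Their distances from the nearer end of $[\theta_{i-1},\theta_i]$ are $\frac45d$ and $d$, for some $d\le h/2$. Hence $r=d/10<b/2$, and $c$ is at distance at least $9r$ from both ends. Lemma 1 gives $b(y)\le b/2$ and $W(y)\subset(\theta_{i-1},\theta_i)\subset W(x)$, so (b) holds.

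Finally, there are at most $2m-1$ rounds of three solves, $m+1$ counts in step 5, and $m+4$ solves in step 6. The total is at most $8m+2$. $\blacksquare$

We can now prove the four parts of the basic theorem.

1: Suppose the Rayleigh step is accepted. Inductively $b_k\le b_1$, so $b_{k+1}\le b_k/2$. Also $(H-\rho_k)x_{k+1}=\tau x_k$, where

$$|\tau|=|\langle x_{k+1},(H-\rho_k)x_k\rangle|\le b_k .$$

Hence $|\rho_{k+1}-\rho_k|\le b_k$ and $W(x_{k+1})\subset W(x_k)$. For all other steps, Theorem 2 gives the same inclusion and $b_{k+1}\le b_k/2$.

The windows are therefore nested and shrink to a point $\lambda$. Each contains an eigenvalue, so $\lambda$ is an eigenvalue. The bound $|\lambda-\rho_k|\le5b_k$ says that $\lambda\in W(x_k)$.

2: Let $P$ be the orthogonal projector on the eigenspace of $\lambda$. Expansion in eigenvectors gives

$$\|(I-P)x_k\|\le b_k/\eta_k\to0 .$$

Every $x_k$ is a rational function of $H$ applied to $x_1$, so $Px_k$ is a multiple of $Px_1$. Thus $Px_1\neq0$, and $x_k$ approaches the pair $\pm Px_1/\|Px_1\|$. Since $\langle x_{k+1},x_k\rangle\ge0$, it converges to one of these two vectors, which we call $z$.

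Now $|\sin\varphi_k|=\|(I-P)x_k\|$, and the remaining estimate follows from

$$\mu_1\|x_k-z\|_2^2\le\|x_k-z\|^2=\frac{2\sin^2\varphi_k}{1+\cos\varphi_k}.$$

3: This is the classical local analysis. Drop the index $k$ and assume $b\le\gamma/10$. By parts 1 and 2,

$$|\lambda-\rho|\le\gamma/2\le\eta,\qquad|\sin\varphi|\le b/\eta\le\tfrac15 .$$

If $\lambda\le\rho$, there is no eigenvalue in $(\lambda,\rho+\eta)$. Hence

$$0\le\langle(H-\lambda)x,(H-\rho-\eta)x\rangle=b^2-(\rho-\lambda)\eta .$$

The case $\lambda>\rho$ is symmetric. So $|\lambda-\rho|\le b^2/\eta\le\eta/25$, and consequently $\eta\ge25\gamma/26$.

For $y=(H-\rho)^{-1}x$ we have

$$\|y\|\ge\frac{|\cos\varphi|}{|\lambda-\rho|},\qquad\|(H-\lambda)y\|\le\Big(1+\frac{|\lambda-\rho|}{\eta}\Big)|\sin\varphi| .$$

Therefore

$$b(y)\le\frac{\|(H-\lambda)y\|}{\|y\|}\le\sqrt{\frac{25}{24}}\,\Big(\frac{26}{25}\Big)^3\frac{b^3}{\gamma^2}\le\frac{2b^3}{\gamma^2}.$$

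If also $b\le\gamma^2/(4b_1)$, this is at most $b^2/(2b_1)$, and the Rayleigh step is accepted. Both conditions persist, since $b_k$ decreases.

4: Put $D_k=\log(b_1/b_k)$. This sequence increases, and a step is taken only when $D_k<E$.

An accepted Rayleigh step at least doubles $1+D_k$. So there are at most $1+\log(1+E)\le1+\ell+M$ such steps. Since $M\ge2$, these steps and the product $Hx_1$ cost at most $\ell+2M$ operations.

Any other step costs at most $8m+3\le10m$ operations. If $m>2$, its definition gives $2^{m/4}\ell\le D_k<E$. Hence $m\le4M$ in all cases.

Consider first the steps in which (b) holds. The numbers $N(x_k)$ never increase and lie between 1 and $n$, so $\sum\log m\le\ell$ over these steps. Since $m/\log m\le4M/\log M$, they satisfy

$$\sum m\le\frac{4\ell M}{\log M}.$$

In each remaining step (a) holds, so $D_k<2^{m/2}\ell$ and $D_{k+1}\ge D_k+2^m-1$. A given value of $m$ therefore occurs in at most $1+2^{m/2}\ell/(2^m-1)$ of them. Summing over the powers of two up to $4M$ gives

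$$\sum m\le8M+\ell\sum_{m=2,4,8,\dots}\frac{m\,2^{m/2}}{2^m-1}\le8M+3\ell .$$

The total number of operations is thus at most

$$82M+31\ell+\frac{40\,\ell M}{\log M}\le82\Big(M+\frac{\ell M}{\log M}\Big).\tag{1}$$

It remains to compare the cost with $E$. If $E\le2\ell$, then $m=2$ throughout and there are at most $\lceil E\rceil$ steps. The cost is then at most $1+19\lceil E\rceil\le39E$. If $E>2\ell$, then $M\le2E/\ell$, and (1) is at most $164\,\ell M\le328E$. In both cases the cost is at most $328\,\Phi(n,\varepsilon)$. This completes the proof of the basic theorem. $\blacksquare$

## 4. THE PROOF OF THE LOWER BOUND

In this section $B=I$, and the inner product is Euclidean. We show that an adversary can answer $m$ operations and still conceal an arbitrary eigenvalue problem whose order is smaller by the factor $m+1$. Fixing an orthogonal change of basis adaptively is the resisting oracle technique of Nemirovsky and Yudin [10]. The Kronecker construction below is a matrix form of the graph decoration of Schenker and Aizenman [16].

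Let $T$ be symmetric and $g$ a unit vector. Call $(T,g)$ *$\delta$-controllable* if

$$\|(T-\lambda)u\|+|(g,u)|\ge\delta\|u\|\qquad\text{for all real }\lambda\text{ and all }u .$$

This is a quantitative form of the Hautus test.

**Lemma 4.** *Let $(T,g)$ be $\delta$-controllable and $|t|,|t'|\le1$. If $\lambda$ and $\lambda'$ are eigenvalues of $T+tgg^T$ and $T+t'gg^T$ respectively, then*

$$|\lambda-\lambda'|\ge\delta^2|t-t'|/4 .$$

*Proof.* Let $u,u'$ be corresponding unit eigenvectors. From $(T-\lambda)u=-t(g,u)g$ we get $|(g,u)|\ge\delta/2$, and likewise for $u'$. Now use

$$(\lambda-\lambda')(u,u')=(t-t')(g,u)(g,u').\qquad\blacksquare$$

The value $\omega=\infty$ will stand for a product. Conditions on the distance from $\omega$ are then void.

**Lemma 5.** *Let $(T,g)$ be $\delta$-controllable, with $\delta\le\frac1{16}$ and $\|T\|\le\frac14$. Let $|\alpha|\le\frac14$, $\omega\in\mathbb R\cup\{\infty\}$ and $\beta=\delta^3/8$. The two signs in*

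$$T'=\begin{bmatrix}T\pm\delta gg^T&\beta g\\ \beta g^T&\alpha'\end{bmatrix},\qquad\alpha'=\alpha\pm\delta,$$

*can be chosen so that $\alpha'$ and all eigenvalues of $T'$ are at distance at least $\beta$ from $\omega$.*

*Let $f$ be the last coordinate vector. Put $g'=(T'-\omega)f/\|(T'-\omega)f\|$, or $g'=f$ if $\omega=\infty$. Then $(T',g')$ is $\delta^{10}$-controllable.*

*Proof.* By Lemma 4, the spectra of $T+\delta gg^T$ and $T-\delta gg^T$ are at least $\delta^3/2=4\beta$ apart. One of them is therefore at distance at least $2\beta$ from $\omega$. Choose that sign, and choose $\alpha'$ with $|\alpha'-\omega|\ge\delta$. The off-diagonal blocks move the eigenvalues by at most $\beta$, which proves the first assertion. Note also that $\|T'\|\le\frac12$.

Let $w=(u,\xi)$, where $\xi$ is the last component, and put $e=\|(T'-\lambda)w\|+|(g',w)|$. If $|\lambda|\ge1$ or $|\lambda-\omega|\le\beta/2$, then $e\ge\beta\|w\|/2\ge\delta^{10}\|w\|$. Assume that neither holds.

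For finite $\omega$ we have $\|(T'-\omega)f\|\le2+|\lambda-\omega|$ and

$$(\lambda-\omega)\xi=(w,(T'-\omega)f)-((T'-\lambda)w,f).$$

Hence $|\xi|\le(1+4/\beta)e\le5e/\beta$. The same bound is immediate for $\omega=\infty$.

The last row of $(T'-\lambda)w$ gives $\beta|(g,u)|\le e+2|\xi|$, so $|(g,u)|\le11e/\beta^2$. The other rows give

$$\|(T-\lambda)u\|\le e+\delta|(g,u)|+\beta|\xi|\le6e+\delta|(g,u)| .$$

Controllability of $(T,g)$ now yields $\delta\|u\|\le12e/\beta^2$. Consequently

$$\|w\|\le\frac{13e}{\delta\beta^2}=\frac{832\,e}{\delta^7}\le\frac e{\delta^{10}}.\qquad\blacksquare$$

**Lemma 6.** *Let $n'\ge m\ge1$ and $K\ge0$. Suppose some method is $\varepsilon$-accurate for order $(m+1)n'$ with at most $m+K$ operations. Then some method is $2^{16\cdot10^m}\varepsilon$-accurate for order $n'$ with at most $K$ operations.*

*Proof.* By adding idle operations, we may assume that the given method makes at least $m$. We first answer $m$ operations, then verify the answers, and finally simulate the rest of the method.

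*The first $m$ answers.* Put $\delta_k=2^{-4\cdot10^k}$, $T_0=[0]$, $g_0=1$ and $\alpha_0=0$. Let the $k$th operation, $1\le k\le m$, have shift $\omega_k$ and vector $v_k$. Apply Lemma 5 to $T_{k-1},g_{k-1},\alpha_{k-1},\delta_{k-1},\omega_k$. This gives a $\delta_k$-controllable pair $(T_k,g_k)$ of order $k+1$ and a number $\alpha_k$.

Let $T_k^+=T_k\oplus\alpha_kI_{m-k}$. Then $\|T_k^+-T_{k-1}^+\|\le2\delta_{k-1}$. Since $2\sum_k\delta_k<\frac14$, the size conditions of Lemma 5 remain valid.

Regard $\mathbb R^k$ as the span of the first $k$ coordinate vectors of any larger coordinate space. We build in stages an isometry $U$ from $\mathbb R^{n'}\otimes\mathbb R^{m+1}$ onto $\mathbb R^{(m+1)n'}$. Before the $k$th operation it is defined on $\mathbb R^{k-1}\otimes\mathbb R^k$. Extend it to $\mathbb R^k\otimes\mathbb R^k$ so that its range contains $v_k$, and then extend it arbitrarily to $\mathbb R^k\otimes\mathbb R^{k+1}$.

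For a product, answer $U(I\otimes T_k)U^{-1}v_k$. For a solve, answer

$$U\big(I\otimes(T_k-\omega_k)^{-1}\big)U^{-1}v_k ,$$

and give as the count $n'$ times the number of eigenvalues of $T_k^+$ below $\omega_k$. After $m$ operations, complete $U$ arbitrarily.

*Consistency.* Write $g=g_m$ and $T(t)=T_m+\delta_mt\,gg^T$. For any symmetric $H'$ of order $n'$ with $\|H'\|\le1$, put

$$H=U\big(I\otimes T_m+\delta_mH'\otimes gg^T\big)U^{-1}.\tag2$$

This matrix is orthogonally similar to the direct sum of the matrices $T(t)$, where $t$ runs over the eigenvalues of $H'$. For $|t|\le1$ and $0\le k\le m$,

$$\|T(t)-T_k^+\|\le4\delta_k .$$

Taking $k=0$ shows that $\|H\|\le1$. For $k\ge1$, the distance from $\omega_k$ to the spectrum of $T_k^+$ is at least $\delta_{k-1}^3/8>4\delta_k$. Hence $\omega_k$ is not an eigenvalue of $H$, and the counts given are correct for $H$.

To check the vectors, let $Z_k=\{v\in\mathbb R^{k+1}:(g_k,v)=0\}$. The form of $T'$ and $g'$ in Lemma 5 shows that $Z_{k-1}\subset Z_k$ and that $T_k=T_{k-1}$ on $Z_{k-1}$. Thus $U^{-1}HU=I\otimes T_k$ on $\mathbb R^{n'}\otimes Z_k$.

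For a product we have $Z_k=\mathbb R^k$, so the answer is correct. For a solve, let $v\in\mathbb R^k$ and $y=(T_k-\omega_k)^{-1}v$, and let $f$ be the last coordinate vector of $\mathbb R^{k+1}$. Then

$$(y,(T_k-\omega_k)f)=(v,f)=0,$$

so $y\in Z_k$. This answer is therefore correct as well. The first $m$ answers are thus valid for every $H'$.

*Simulation.* Given an unknown $H'$, we continue the method on the matrix (2), in which $U$, $T_m$ and $g$ are known. We claim that each further operation costs at most one operation on $H'$. The point is that for a fixed vector $h$, the matrix $F(H')\otimes hh^T$ can be applied by applying $F(H')$ to a single vector. This settles the case of a product.

For a shift $\omega$, Lemma 4 lets us choose $t_0\in[-1,1]$ so that $G=(T(t_0)-\omega)^{-1}$ exists. With $h=Gg$ and $\kappa=(g,Gg)$, the Sherman–Morrison formula gives

$$(T(t)-\omega)^{-1}=G-\frac{\delta_m(t-t_0)}{1+\delta_m(t-t_0)\kappa}\,hh^T .$$

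If $\kappa=0$, this is affine in $t$, so the solve needs one product with $H'$. In this case $T(t)-\omega$ is never singular and its inertia is independent of $t$, so the count is known.

If $\kappa\ne0$, put $\omega'=t_0-1/(\delta_m\kappa)$. The formula becomes

$$(T(t)-\omega)^{-1}=G-\frac{hh^T}{\kappa}+\frac1{t-\omega'}\,\frac{hh^T}{\delta_m\kappa^2},$$

so the solve needs one solve with $H'-\omega'$. The inertia of $T(t)-\omega$ is constant on each side of $t=\omega'$. Hence the count for $H$ at $\omega$ is determined by the count for $H'$ at $\omega'$. Moreover $H-\omega$ is singular exactly when $H'-\omega'$ is, and in that event we return $\omega'$.

Otherwise the method returns a number $c$ within $\varepsilon$ of the spectrum of $T(t^*)$, for some eigenvalue $t^*$ of $H'$. We return the least $t\in[-1,1]$ for which $c$ is within $\varepsilon$ of the spectrum of $T(t)$. Lemma 4 gives

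$$|t-t^*|\le8\varepsilon/\delta_m^3\le\varepsilon/\delta_m^4=2^{16\cdot10^m}\varepsilon .\qquad\blacksquare$$

**Corollary 1.** *Let $m\ge1$ and $d\ge0$ be integers with $E>16\,d\,10^m$. Every method that is $\varepsilon$-accurate for order $m(m+1)^d$ needs more than $dm$ operations in the worst case.*

*Proof.* Otherwise $d$ applications of Lemma 6 give a method for order $m$ that uses no operation and has error less than 1. Such a method returns the same number for $I$ and $-I$, which is impossible. $\blacksquare$

*Proof of Theorem 1.* Put $s=E/\ell$.

If $s\le2^{13}$, take $m=1$ and $d=\min\{\lfloor\ell\rfloor,\lceil E/160\rceil-1\}$. Then $2^d\le n$ and $E>160d$. By Corollary 1, the number of operations needed is at least

$$d+1\ge\min\{\ell,E/160\}\ge2^{-13}E\ge2^{-13}\Phi .$$

If $s>2^{13}$, take

$$m=\lfloor M/5\rfloor,\qquad d=\Big\lfloor\frac{\ell}{\log(m+1)}\Big\rfloor-1 .$$

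Then $m\ge M/10$ and $m+1\le M\le\sqrt n$. It follows that $\ell/\log M\ge2$ and $\ell/(3\log M)\le d\le\ell$. Also $m(m+1)^d\le n$, and

$$16\,d\,10^m\le16\,\ell\,(4+s)^{2/3}<\ell s=E .$$

By Corollary 1, the number of operations needed exceeds

$$dm\ge\frac{\ell M}{30\log M}\ge\frac1{45}\Big(M+\frac{\ell M}{\log M}\Big)\ge\frac{\Phi}{45}.\qquad\blacksquare$$

Theorem 1 does not cover randomized methods, complex shifts, or methods that use determinants or read the entries of the matrices.
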